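# A DIRECT PROOF FOR FRACTIONAL LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barros, Frenk and Gromicho showed that two uncapacitated location problems with a ratio objective, $m$ clients, $p$ sites and positive fixed costs can be solved in $O(pm)$ time by opening a single facility. In the first, service is compulsory, profits are nonnegative and the only costs are the fixed ones. In the second, service is optional, profits are arbitrary and there may be nonnegative expansion costs. We give a short proof that invokes no earlier theorem. One inequality identifies the optimal value, the facility to open and the clients to serve, and one recursion computes them. We also give a direct proof of the corresponding single-facility results for the two-echelon model.

*Key words:* facility location, ratio objective, linear-time algorithm.

## 1. INTRODUCTION

A plan for opening facilities can be judged by the profit it earns per unit invested. Barros *et al.* (1997) showed that this criterion can make an otherwise hard location problem easy. Their main result, Theorems 3.3 and 3.8 together with Propositions 3.2 and 3.7, concerns two one-level models with positive fixed costs. One has compulsory service and nonnegative profits. The other, due to Revelle and Laporte (1993), has optional service and nonnegative expansion costs. In both, an optimal solution with one open facility exists and can be found in linear time.

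Their proof passes to a parametric problem by the theorem of Dinkelbach (1967), analyzes the linear location problems with optimal value zero, and transfers the conclusion back. For the second model this leaves a fractional allocation problem at each site, for which they cite the algorithm of Hansen *et al.* (1991). The reduction to one site can be shortened by the familiar fact that a ratio of sums is at most the largest of the individual ratios. That shortcut leaves the allocation problem untouched. One must still show that it has a 0–1 optimum of threshold form and then find the threshold. The standard linear-time method is a breakpoint search, as in Brucker (1984), which in turn relies on a separate algorithm for medians.

The proof below makes two simplifications. First, it writes down a solution and verifies it by one inequality. This gives at once the existence of an optimum, the single facility, integrality and the threshold rule. Second, it states the threshold search so that finding a median is an instance of the same search. The search then supplies its own pivots, and one recursion replaces two algorithms with separate analyses.

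The ingredients have clear antecedents. The function $h_j$ of Section 3 is Dinkelbach's parametric function for one site, written explicitly. Equations of the type $h_j=0$ appear in Mettu and Plaxton (2003), and Jain *et al.* (2003, Section 2) use them to find a most cost-effective facility with its clients. The pivot rule and its counting argument are those of Blum *et al.* (1973), and linear-time selection was extended to weighted items by Reiser (1978). The location theorems belong to Barros *et al.*; our contribution is the shorter route to them.

Section 2 contains the recursion, Section 3 proves the main result, and Section 4 treats the two-echelon model.

We write $\vartheta(P)$ for the optimal value of a problem $(P)$ and $a^+=\max\{a,0\}$. Running times are deterministic worst-case bounds, with arithmetic operations and comparisons at unit cost.

## 2. THRESHOLD SEARCH

Suppose that each of $n$ items has a real *key* $r_i$ and an affine function $\ell_i$, given by its two coefficients. Keys may coincide. Given one more affine function $\ell_0$, put

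$$h(u)=\ell_0(u)+\sum_{i:\,r_i>u}\ell_i(u).$$

The following lemma is needed only for the running time in Theorem 3.4.

**Lemma 2.1.** *Suppose there is a real number $\lambda$, not given in the input, such that every key $u$ satisfies*

$$h(u)\le 0\iff u\ge\lambda. \tag{1}$$

*Then the items with $r_i\ge\lambda$ can be listed in $O(n)$ time.*

*Proof.* If $n<5$, evaluate $h$ at each key. Otherwise form $g=\lfloor n/5\rfloor$ disjoint groups of five items. Let $s_1,\dots,s_g$ be their median keys, and let $\mu$ be the $\lceil g/2\rceil$-th smallest of these. The equivalence

$$-\frac g2+\sum_{k:\,s_k>u}1\le 0\iff u\ge\mu$$

is an instance of (1). Hence a recursive call on $g$ items lists the $s_k\ge\mu$, and the least of them is $\mu$. Now evaluate $h(\mu)$.

- If $h(\mu)\le0$, then $\mu\ge\lambda$. Output and remove all items with $r_i\ge\mu$, and add their functions to $\ell_0$.
- If $h(\mu)>0$, then $\mu<\lambda$. Remove all items with $r_i\le\mu$.

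Neither step changes the value of $h$ at a remaining key. So (1) still holds, and a second recursive call handles the remaining items, if any.

At least $g/2$ group medians are $\ge\mu$ and at least $g/2$ are $\le\mu$, so either step removes at least $3g/2$ items. Since $n\le 5g+4\le 9g$, the two calls together receive at most $g+n-3g/2\le 17n/18$ items. The work outside these calls is at most $Cn$ for a constant $C$. By induction the total is at most $Cn+18C\cdot 17n/18=18Cn$. $\square$

## 3. ONE-LEVEL PROBLEMS

Let $I=\{1,\dots,m\}$ index the clients and $J=\{1,\dots,p\}$ the sites, with $m,p\ge1$. Opening a facility at $j$ costs $f_j$, and serving all the demand of client $i$ from it earns $c_{ij}$. The variable $y_j$ records whether $j$ is open, and $x_{ij}$ is the share of client $i$ that it serves. Thus

$$0\le x_{ij}\le y_j,\qquad y_j\in\{0,1\}\qquad(i\in I,\ j\in J). \tag{2}$$

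With compulsory service the problem is

$$\max\ \frac{\sum_{i,j}c_{ij}x_{ij}}{\sum_j f_jy_j}\qquad\text{s.t. (2) and }\sum_jx_{ij}=1\quad(i\in I). \tag{FFL}$$

**Proposition 3.1.** *Let all $c_{ij}\ge0$ and all $f_j>0$. Then*

$$\vartheta(\mathrm{FFL})=\max_{j\in J}\frac{\sum_i c_{ij}}{f_j},$$

*and it is optimal to open only a maximizing site and serve every client from it.*

*Proof.* Call the right-hand side $\lambda$. The solution described is feasible and has value $\lambda$. Every feasible solution has a positive denominator and satisfies

$$\sum_{i,j}c_{ij}x_{ij}\le\sum_jy_j\sum_ic_{ij}\le\lambda\sum_jf_jy_j.\qquad\square$$

Computing the $p$ sums gives Theorem 3.3 of Barros *et al.* (1997).

**Theorem 3.2.** *With nonnegative profits and positive fixed costs, (FFL) is solvable in $O(pm)$ time.*

In the second model service is optional, and serving client $i$ from site $j$ requires a further investment $b_{ij}\ge0$. In the original formulation $b_{ij}=e_jd_i$, where $e_j\ge0$ is a unit expansion cost and $d_i\ge0$ is a demand. The product form will play no role. Put

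$$N=\sum_{i,j}c_{ij}x_{ij},\qquad D=\sum_jf_jy_j+\sum_{i,j}b_{ij}x_{ij},$$

and consider

$$\max\ \frac ND\qquad\text{s.t. (2)},\quad\sum_jx_{ij}\le1\quad(i\in I),\quad\sum_jy_j\ge1. \tag{FRFLO}$$

The last constraint excludes only the zero solution, at which the ratio is undefined. Our results therefore also cover the version without it, called (FRFL) by Barros *et al.*

Assume that all $f_j>0$, and define

$$h_j(u)=\sum_i(c_{ij}-ub_{ij})^+-uf_j.$$

This function is continuous and strictly decreasing, is nonnegative at $0$, and tends to $-\infty$ as $u\to\infty$. It therefore has a unique zero $\lambda_j$. With $S_j=\{i\in I:c_{ij}\ge\lambda_jb_{ij}\}$, the equation $h_j(\lambda_j)=0$ reads

$$\lambda_j=\frac{\sum_{i\in S_j}c_{ij}}{f_j+\sum_{i\in S_j}b_{ij}}. \tag{3}$$

**Proposition 3.3.** *Let all $f_j>0$ and all $b_{ij}\ge0$. Then $\vartheta(\mathrm{FRFLO})=\max_j\lambda_j$. It is optimal to open only a maximizing site $j$, serve the clients in $S_j$ fully, and serve no others.*

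*Proof.* Put $\lambda=\max_j\lambda_j$, so that $h_j(\lambda)\le0$ for every $j$. The solution described is feasible and has value $\lambda$ by (3). Every feasible solution has $D>0$ and, since $0\le x_{ij}\le y_j$, satisfies

$$N-\lambda D=\sum_j\Big(\sum_i(c_{ij}-\lambda b_{ij})x_{ij}-\lambda f_jy_j\Big)\le\sum_jy_jh_j(\lambda)\le0.\qquad\square$$

Applied to the instance whose only site is $j$, the proposition shows that $\lambda_j$ is the best ratio attainable at that site. Hence

$$\vartheta(\mathrm{FRFLO})=\max_{j\in J}\ \max_{z\in[0,1]^m}\frac{\sum_ic_{ij}z_i}{f_j+\sum_ib_{ij}z_i},$$

which is the formula in Proposition 3.7 of Barros *et al.* (1997). The next result contains their Theorem 3.8. Their hypothesis that some profit is positive is not needed.

**Theorem 3.4.** *With arbitrary profits, all $f_j>0$ and all $b_{ij}\ge0$, an optimal solution of (FRFLO) and its value can be computed in $O(pm)$ time.*

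*Proof.* Fix $j$. Take as items the clients with $b_{ij}>0$, and set

$$r_i=\frac{c_{ij}}{b_{ij}},\qquad\ell_i(u)=c_{ij}-ub_{ij},\qquad\ell_0(u)=\sum_{i:\,b_{ij}=0}c_{ij}^+-uf_j.$$

Then $h=h_j$, so (1) holds with $\lambda=\lambda_j$. Lemma 2.1 lists the members of $S_j$ with $b_{ij}>0$. A client with $b_{ij}=0$ belongs to $S_j$ exactly when $c_{ij}\ge0$. We thus obtain $S_j$, and then $\lambda_j$ from (3), in $O(m)$ time. Do this for every site and apply Proposition 3.3. $\square$

The algorithm forms only sums of input coefficients, quotients of such sums, and values of the resulting affine functions at keys, apart from counters. For rational data its bit complexity is therefore polynomial as well.

## 4. TWO-LEVEL PROBLEMS

In the two-echelon model of Gao and Robinson (1992), a client is served through a facility $j$ and a depot $k$ from a finite nonempty set $K$. Serving client $i$ in this way earns $c_{ijk}$, and operating the pair $(j,k)$ costs $F_{jk}$. With $t_{jk}$ recording whether the pair operates, the fractional problem is

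$$\max\ \frac{\sum_jN_j}{\sum_jD_j},\qquad N_j=\sum_{i,k}c_{ijk}x_{ijk},\qquad D_j=f_jy_j+\sum_kF_{jk}t_{jk},$$

subject to $0\le x_{ijk}\le t_{jk}\le y_j$ and $t_{jk},y_j\in\{0,1\}$. Compulsory service adds the constraints

$$\sum_{j,k}x_{ijk}=1\quad(i\in I), \tag{F2EL}$$

whereas optional service adds

$$\sum_{j,k}x_{ijk}\le1\quad(i\in I),\qquad\sum_{j,k}t_{jk}\ge1. \tag{FR2ELO}$$

Summing one inequality per site, as in Section 3, gives Propositions 4.2 and 4.3 of Barros *et al.* (1997).

**Proposition 4.1.** *Let all $f_j>0$ and all $F_{jk}>0$. Then (FR2ELO) has an optimal solution with exactly one open facility. So does (F2EL) if all $c_{ijk}\ge0$.*

*Proof.* In either problem, the feasible solutions with exactly one open facility form a nonempty compact set on which the ratio is continuous. Let $\lambda$ be its maximum there. Then $\lambda\ge0$, because $x=0$ is allowed in (FR2ELO) and profits are nonnegative in (F2EL). It suffices to show that every feasible solution satisfies $N_j\le\lambda D_j$ for each $j$, and to sum over $j$.

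If no pair $(j,k)$ operates, then $N_j=0\le\lambda D_j$. Otherwise set the variables of all other sites to zero. In (F2EL), also send the demand left unserved through one operating pair $(j,k)$. The result is feasible, opens only $j$, costs $D_j$ and earns at least $N_j$. Hence $N_j\le\lambda D_j$. $\square$

Under these hypotheses each two-echelon problem splits into $p$ one-level problems, obtained by replacing $J$ with a single site $j$. Their denominators contain the additional constant $f_j$, so the time bounds of Section 3 are not claimed for them.
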